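# Scalar LQG Mean-Field Control with a Common Hidden State: An Exact Average-Cost Solution for Stable and Marginally Stable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar linear-quadratic-Gaussian (LQG) version of the mean-field team of Bayraktar and Kara, in which agents who never communicate steer one hidden state from private noisy observations. The information structure is nonclassical, so a nonlinear policy could gain by signaling through the state.

We show that there is no such gain in the long-run average cost of the infinite population when the open-loop coefficient satisfies $|a|\le1$. For all cost weights and noise levels, an explicit time-invariant linear filter is then optimal among all nonlinear, time-varying and randomized policies. It is unique in a time-averaged sense, and it has no finite-dimensional realization unless $a=0$. The range of $a$ is sharp: for each $|a|>1$, time-invariant linear policies lose an unbounded factor as the observation noise grows.

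For $|a|\le1$ and $N\ge2$ agents, the same filter is within $O(1+T/N)$ of the optimal $T$-stage cost over all decentralized team policies, including asymmetric ones.

## I. Introduction

Bayraktar and Kara [1] consider a population that controls a common hidden state through the empirical distribution of its actions, each agent seeing the state through its own channel. They reduce the infinite population problem to a dynamic program over policies and note that this program is not directly tractable.

The goal of this paper is to decide whether the LQG case of their model has a linear solution. A single agent has no influence in the limit. The shared policy, however, still determines the law of the state, and therefore what every agent can learn later. The tension between control and signaling behind Witsenhausen's counterexample [2] thus survives in the limit.

The model is as follows. There are $N$ agents, with real actions $u_t^i$. Let $\mu_t=\frac1N\sum_i\delta_{u_t^i}$, and let $m_t$ be the mean of $\mu_t$. The state and the observations are

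$$x_{t+1}=ax_t+m_t+w_{t+1},\qquad y_t^i=x_t+v_t^i. \tag{1}$$

The variables $x_0\sim P_0$, $w_t\sim\mathcal N(0,1)$ and $v_t^i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$ and $Ex_0^2<\infty$. The stage cost is

$$c(x_t,\mu_t)=qx_t^2+rm_t^2+\lambda\operatorname{Var}(\mu_t),\qquad q,\lambda>0,\quad r\ge0.$$

The choice $\lambda=r$ gives the usual cost $qx_t^2+\frac rN\sum_i(u_t^i)^2$. After dividing the cost by $\lambda\sigma^2$, **we assume throughout that $\lambda=\sigma^{-2}$.** With this normalization, increasing the observation noise at fixed original weights sends $q$ and $r$ to zero.

A team policy $\gamma$ is admissible if each $u_t^i$ is a square integrable function of $(y^i_{[0,t]},u^i_{[0,t-1]})$ and of a random seed independent of $(x_0,w,v)$. The functions may differ between agents, and seeds may be shared. We write

$$J_T^N(\gamma)=\sum_{t=0}^{T-1}E_\gamma[c(x_t,\mu_t)],\qquad J_T^{N,*}=\inf_\gamma J_T^N(\gamma).$$

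The average cost of $\gamma$ is $\limsup_T J_T^N(\gamma)/T$.

### A. Related Literature

**Linear policies in decentralized control.** Linear policies are optimal for partially nested LQG teams [3], but not in general [2]. Their optimality in two-stage nonclassical problems is studied in [4], [5], and a multistage variant is considered in [6].

The closest earlier work is that of Whittle and Rudge [7]. They optimized a symmetric team over *linear* rules and found a solution that is not finite-dimensional. Our linear candidate follows in their line, and the lack of a finite realization is their discovery. Our contribution is the matching lower bound over *all* policies. For a scalar state with two possibly different controllers, Park and Sahai [8] proved lower bounds over all policies. These show that linear policies are optimal within a factor $2\cdot10^6$ when $|a|\le2.5$.

**Mean-field approximations.** For compact action sets and Lipschitz data, [1] gives an error of order $N^{-1/2}$, with a constant exponential in the horizon. Those hypotheses exclude the present model. Results on linear-quadratic teams are available under partially nested information [9], under mean-field sharing [10], and for centralized control with common noise [11]. In (1), the state that couples the agents stays random in the limit and nobody observes it exactly.

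**Information inequalities.** Fisher information already appears in [2], and our Lemma 1 is a Cramér–Rao argument. For finite $N$ we use the dependence balance idea of Hekstra and Willems [12], which was applied to Gaussian multiple access channels with many users in [13]. We combine it with the relation between mutual information and mean-square error from [14].

### B. Contributions

- In Sections II-A and II-B, we construct a linear policy. We reduce its optimality among all policies to a bound on a Hankel matrix.
- In Section II-C, we prove this bound whenever $|a|\le1$, with no restriction on the other parameters, and also whenever $q\ge2a^2$. In these cases we obtain the exact optimal average cost of the limit problem and uniqueness of the optimal policy in a time-averaged sense.
- In Section II-D, we show that the conclusion fails for every $|a|>1$ when $q$ and $r$ are small.
- In Section III, under the same conditions as in Section II-C, we prove the error bound $O(1+T/N)$ for the finite population.

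## II. Mean-field Limit Problem

Following [1], we consider a representative agent with observations $y_t=x_t+v_t$. Its noise and its randomization are independent of $(x_0,w)$. A policy, or a mixture of policies, determines kernels $\nu_t(du\mid y_{[0,t]})$ once past actions are integrated out. In (1) and in the cost, $\mu_t$ is replaced by the conditional law

$$\mu_t=\mathcal L^\gamma(u_t\mid x_{[0,t]})=\int\nu_t(\,\cdot\mid x_{[0,t]}+v)\,\mathcal N(0,\sigma^2I)(dv). \tag{2}$$

We again require $Eu_t^2<\infty$, and we denote the costs by $J_T^\infty(\gamma)$ and $J_T^{\infty,*}$.

### A. A Linear Policy

Let $\zeta=e^{i\theta}$, and let $\langle\cdot\rangle$ denote the average over the unit circle. We identify a real sequence $(h_n)_{n\ge0}$ with $\sum h_n\zeta^n$ and write $\|h\|^2=\sum h_n^2$. Set

$$\chi=1-a\zeta,\qquad d=|\chi|^2=1+a^2-2a\cos\theta.$$

For $\eta,z\ge0$, let $B(z)$ be the positive root of

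$$B^2-(z-r-\eta)B=q+rz, \tag{3}$$

and define

$$\begin{aligned}A(z)&=\frac{q+rz}{B(z)}=B(z)-z+r+\eta\\&=\tfrac12\Big(\sqrt{(z+r-\eta)^2+4(q+r\eta)}-z+r+\eta\Big).\end{aligned} \tag{4}$$

On the circle, $A$ and $B$ stand for $A(d)$ and $B(d)$. The Fourier coefficients $A_n=\langle A\zeta^n\rangle$ are real.

At $\eta=0$, equation (3) reads $(B+r)(B-z)=q$. Hence $B>d$ and $\langle\log B\rangle>\langle\log d\rangle\ge0$. As $\eta$ increases, $B$ decreases strictly, and it tends to zero uniformly on the circle. We fix the unique $\eta>0$ such that

$$\langle\log B\rangle=0. \tag{5}$$

Since $\log B$ is even and real analytic, the function

$$f(\zeta)=\exp\Big(\sum_{n\ge1}\langle\cos(n\theta)\log B\rangle\,\zeta^n\Big)$$

is analytic and has no zeros on a disc of radius larger than one. It satisfies $f(0)=1$, and $|f|^2=B$ on the circle. Define $K=\sum_{j\ge0}k_j\zeta^j$ by $f=\chi+\zeta K$. Our policy is

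$$\gamma^*:\qquad u_t=-\sum_{j=0}^tk_j\,y_{t-j}. \tag{6}$$

Its average cost will be

$$g:=q\|1/f\|^2+r\|K/f\|^2+\|K\|^2=A_0-r+\|K\|^2. \tag{7}$$

The second equality holds because $\|K/f\|^2=\|1-\chi/f\|^2=\|\chi/f\|^2-1$. Both $K$ and $g$ depend only on $(a,q,r)$.

### B. A Lower Bound over All Policies

In this subsection, $x_0$ is deterministic and $T\ge1$ is fixed. Consider square integrable processes satisfying the state equation in (1). Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_0$ is trivial, $x_t$ and $w_t$ are $\mathcal F_t$-measurable, and $w_{t+1}$ is independent of $(\mathcal F_t,m_t)$. We call $p_1,\dots,p_{T-1}\in L^2$ a *score sequence* if

$$E[p_s\mid\mathcal F_s]=0,\qquad E[x_tp_s]=E[x_t(w_s-aw_{s+1})]\quad(s<t\le T). \tag{8}$$

Decentralization enters the proof only through the next lemma. A population whose mean action reacts to the state must spread its actions, and this spread bounds a score sequence.

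**Lemma 1.** *For every admissible policy of the limit problem, $m_t$ is a smooth function of $(x_1,\dots,x_t)$. With $\mathcal F_t=\sigma(x_{[0,t]})$ and $\partial_s=\partial/\partial x_s$, the variables*

$$p_s=\sum_{t=s}^{T-1}w_{t+1}\,\partial_sm_t$$

*form a score sequence. Moreover, with $e_t=u_t-m_t-\sum_{s=1}^tv_s\,\partial_sm_t$,*

$$\sigma^{-2}\sum_{t<T}E\operatorname{Var}(\mu_t)=\sum_sEp_s^2+\sigma^{-2}\sum_{t<T}Ee_t^2. \tag{9}$$

*Proof.* Suppose that $m_0,\dots,m_{t-1}$ are smooth. Then $(x_1,\dots,x_t)$ has a positive density, so $\int|u|\,d\mu_t$ is finite Lebesgue almost everywhere. By (2), this integral is a Gaussian factor times the Laplace transform of a positive measure. A Laplace transform is finite on a convex set, so this one is finite everywhere. It follows that $m_t$ is smooth and can be differentiated under the integral:

$$\partial_sm_t=\sigma^{-2}E[u_tv_s\mid x_{[0,t]}].$$

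Given the states, $e_t$ is therefore the residual of $u_t$ after orthogonal projection on $1,v_1,\dots,v_t$. This gives

$$E\operatorname{Var}(\mu_t)=\sigma^2\sum_{s=1}^tE(\partial_sm_t)^2+Ee_t^2.$$

The terms of $p_s$ are martingale differences. This proves (9) and the first part of (8).

Let $\varphi$ be the standard normal density. The density of $(x_1,\dots,x_T)$ is $\varrho=\prod_{t<T}\varphi(x_{t+1}-ax_t-m_t)$, and

$$-\partial_s\log\varrho=w_s-aw_{s+1}-p_s\in L^2.$$

Thus $x_t\varrho$ and $x_t\partial_s\varrho$ are integrable. For $t>s$, integrating first in $x_s$ gives $\int x_t\,\partial_s\varrho=0$. This is the second part of (8). ∎

We now complete a square. Let $h^*=1/f$, and define

$$x_t^*=\sum_{\tau=2}^th^*_{t-\tau}w_\tau,\qquad p_s^*=-\sum_{t=s}^{T-1}k_{t-s}w_{t+1},\qquad\delta=q-\sum_{n\ge1}nA_n^2.$$

**Lemma 2.** *Suppose that $\delta>0$. For every score sequence,*

$$\sum_{t<T}E[qx_t^2+rm_t^2]+\sum_sEp_s^2+(q+ra^2)Ex_T^2\ \ge\ (T-1)g-1+\frac{\delta R_T}{1+2q}, \tag{10}$$

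*where $R_T=\sum_{t\le T}E(x_t-x_t^*)^2+\sum_sE(p_s-p_s^*)^2$.*

*Proof.* **Step 1: a positive form.** Define the Hankel operator

$$(Hh)_j=\sum_{n\ge0}A_{n+j}h_n=\langle A\zeta^jh\rangle,\qquad j\ge1.$$

Its squared Hilbert–Schmidt norm is $\sum_{n\ge1}nA_n^2=q-\delta$. Hence the symmetric form

$$Q(h,h')=\langle(q+rd)\,\bar h\,h'\rangle-\sum_{j\ge1}(Hh)_j(Hh')_j$$

satisfies $Q(h,h)\ge\delta\|h\|^2$.

By (4),

$$A/f=\bar f+\big(r+\eta-1-a^2+a\zeta+a\bar\zeta\big)/f.$$

Since $1/f$ is analytic with value $1$ at zero, $(Hh^*)_j$ is the $j$th coefficient of $f$ plus $a\mathbf 1_{j=1}$. That is,

$$(Hh^*)_j=k_{j-1}. \tag{11}$$

We also have $(q+rd)/\bar f=Af$. Therefore

$$Q(h^*,h)=\langle Afh\rangle-\langle A\zeta Kh\rangle=\langle A\chi h\rangle=A_0h_0+\ell(h), \tag{12}$$

where

$$\ell(h)=\sum_{n\ge1}A_nh_n-a\sum_{n\ge0}A_{n+1}h_n.$$

By (11), $Q(h^*,h^*)=A_0-\|K\|^2$.

**Step 2: decomposition of the state.** Within this proof, set $x_t=0$ for $t>T$. For $n\ge0$, put $h_n^0=Ex_n$ and

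$$h_n^\tau=E[x_{\tau+n}\mid\mathcal F_\tau]-E[x_{\tau+n}\mid\mathcal F_{\tau-1}],\qquad1\le\tau\le T.$$

Then $x_t=\sum_{\tau\le t}h^\tau_{t-\tau}$, and variables with different $\tau$ are orthogonal. Moreover, $E[w_\tau x_{\tau+n}]=E[w_\tau h_n^\tau]$, and in particular $E[w_\tau h_0^\tau]=1$. From (1),

$$\sum_{t=1}^{T+1}E(x_t-ax_{t-1})^2=\sum_{t<T}Em_t^2+T+a^2Ex_T^2.$$

By orthogonality, the left side of (10) is at least

$$q\|h^0\|^2+\sum_{\tau=1}^TE\big[q\|h^\tau\|^2+r\|\chi h^\tau\|^2-r\big]+\sum_sEp_s^2. \tag{13}$$

**Step 3: testing the scores.** Let

$$\psi_s=-\sum_{j\ge1}A_jx_{s+j},\qquad\phi_s=\psi_s-E[\psi_s\mid\mathcal F_s]=-\sum_{\tau=s+1}^T(Hh^\tau)_{\tau-s}.$$

By orthogonality, $\sum_sE\phi_s^2\le\sum_{\tau=2}^TE\|Hh^\tau\|^2$. By (8),

$$\begin{aligned}E[p_s\phi_s]&=E[\psi_s(w_s-aw_{s+1})]\\&=-E\Big[w_s\sum_{n\ge1}A_nh_n^s\Big]+aE\Big[w_{s+1}\sum_{n\ge0}A_{n+1}h_n^{s+1}\Big].\end{aligned}$$

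Substitute $p_s^2=(p_s-\phi_s)^2+2p_s\phi_s-\phi_s^2$ in (13) and collect terms by $\tau$, noting that $h_n^T=0$ for $n\ge1$. This bounds (13) from below by $q\|h^0\|^2+\sum_sE(p_s-\phi_s)^2$ plus one term for each $\tau=1,\dots,T$.

For $\tau\ge2$, by (12) and (7), this term is

$$E[Q(h^\tau,h^\tau)-2w_\tau\ell(h^\tau)]-r=g+EQ(h^\tau-w_\tau h^*,\,h^\tau-w_\tau h^*).$$

For $\tau=1$, we use $E\|\chi h^1\|^2\ge E(h_0^1)^2\ge1$ and $\sum_{n\ge1}A_n^2\le q-\delta$. The term is then at least

$$qE\|h^1\|^2-2E\Big[w_1\sum_{n\ge1}A_nh_n^1\Big]\ge\delta E\|h^1\|^2-1.$$

Altogether, the left side of (10) is at least $(T-1)g-1+\sum_sE(p_s-\phi_s)^2+\delta\Delta$, where

$$\Delta=\|h^0\|^2+E\|h^1\|^2+\sum_{\tau=2}^TE\|h^\tau-w_\tau h^*\|^2.$$

Orthogonality gives $\sum_{t\le T}E(x_t-x_t^*)^2\le\Delta$. Together with (11), it also gives $\sum_sE(\phi_s-p_s^*)^2\le q\Delta$. Thus

$$R_T\le2\sum_sE(p_s-\phi_s)^2+(1+2q)\Delta.$$

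Since $\delta\le q$, this proves (10). ∎

### C. Optimality of the Linear Policy

**Assumption II.1.** Either $|a|\le1$ or $q\ge2a^2$.

We write $C_0=1+(2+ra^2/q)g$.

**Theorem 1.** *Under Assumption II.1, the following hold for every $P_0$ with finite second moment.*

*(i) For every $T\ge1$,*

$$Tg-C_0\le J_T^{\infty,*}\le J_T^\infty(\gamma^*)\le(T+Ex_0^2)g.$$

*In particular, $\gamma^*$ minimizes the average cost over all admissible policies, and the minimum is $g$.*

*(ii) Every admissible policy with average cost $g$ satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}E\Big(u_t+\sum_{j=0}^tk_jy_{t-j}\Big)^2=0.$$

*(iii) If $a\ne0$, then $K$ is not a rational function.*

*Proof.* (i) Lemma 3 below shows that $\delta>0$. Fix a policy and write $J_T$ for its cost. We apply Lemmas 1 and 2 conditionally on $x_0$ and then average over $x_0$. This gives

$$J_T+(q+ra^2)Ex_T^2\ge(T-1)g-1+\frac{\delta R_T}{1+2q}+\sigma^{-2}\sum_{t<T}Ee_t^2. \tag{14}$$

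Let $\beta=1+ra^2/q$. Since $qEx_T^2\le J_{T+1}-J_T$,

$$\beta J_{T+1}\ge(\beta-1)J_T+(T-1)g-1. \tag{15}$$

Starting from $J_1\ge0$, induction yields $J_T\ge(T-1-\beta)g-1=Tg-C_0$.

For the upper bound, use the formal series $X=\sum x_t\zeta^t$, $M=\sum m_t\zeta^t$ and $W=x_0+\sum_{t\ge1}w_t\zeta^t$. Under $\gamma^*$ we have $\chi X=W+\zeta M$ and $M=-KX$, so

$$X=W/f,\qquad M=-KW/f.$$

Also, $\sigma^{-2}\operatorname{Var}(\mu_t)=\sum_{j\le t}k_j^2$. By (7), the noises contribute at most $g$ at each stage, and $x_0$ contributes at most $gEx_0^2$ in total.

(ii) By (i), such a policy has $J_T/T\to g$. Hence $qEx_T^2\le J_{T+1}-J_T=o(T)$, and (14) gives $R_T+\sum_{t<T}Ee_t^2=o(T)$. For $t\ge1$, with $*$ denoting convolution of sequences,

$$u_t+\sum_{j\le t}k_jy_{t-j}=e_t+\sum_{s=1}^t(\partial_sm_t+k_{t-s})v_s+k_tv_0+\big(f*(x-x^*)\big)_{t+1}.$$

Sum the second moments of each term over $1\le t<T$. The second term gives $\sigma^2\sum_sE(p_s-p_s^*)^2\le\sigma^2R_T$. The third gives at most $\sigma^2\|K\|^2$, and the fourth at most $R_T\max_{|\zeta|=1}|f|^2$. All four sums are $o(T)$.

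(iii) If $K$ were rational, then $B=f(\zeta)f(1/\zeta)$ would be a rational function of $\zeta+1/\zeta$, and hence of $d$. By (4), the polynomial $(z+r-\eta)^2+4(q+r\eta)$ would be the square of a rational function. This is impossible, because its zeros are simple. ∎

**Lemma 3.** *Under Assumption II.1, $\sum_{n\ge1}nA_n^2<q$.*

*Proof.* If $a=0$, then $A$ is constant on the circle. Changing the sign of $a$ shifts $\theta$ by $\pi$ and preserves $|A_n|$. We may therefore take $a>0$. For an even function $F$ on the circle, write $[F]^2=\sum_{n\ge1}n\langle F\zeta^n\rangle^2$.

**Step 1.** We claim that every smooth, convex, nondecreasing $F$ on $[-1,1]$ satisfies

$$[F(\cos\theta)]\le\frac{F(1)-F(-1)}{\pi}. \tag{16}$$

Up to a constant, $F$ is a mixture, with a positive measure, of the functions $(t-\cos\alpha)_+$ for $0\le\alpha\le\pi$. The left side of (16) is a seminorm and the right side is linear, so it suffices to check these functions.

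Put $s_n=\sin(n\alpha)/n$ and $s_0=\alpha$. Integration by parts shows that the $n$th Fourier coefficient of $(\cos\theta-\cos\alpha)_+$ is $(s_{n-1}-s_{n+1})/(2\pi n)$. For $n\ge2$, we have $(n^2-1)s_{n-1}s_{n+1}=n^2s_n^2-s_1^2$, and so

$$\frac{(s_{n-1}-s_{n+1})^2}{n}=\frac{s_{n-1}^2+s_{n+1}^2}{n}-\frac{2ns_n^2}{n^2-1}+\frac{2s_1^2}{n(n^2-1)}.$$

The sum over $n\ge2$ telescopes to $s_1^2-s_2^2=\sin^4\alpha$. Adding the term $n=1$ gives

$$\begin{aligned}2\pi\big[(\cos\theta-\cos\alpha)_+\big]&=\sqrt{(\alpha-\sin\alpha\cos\alpha)^2+\sin^4\alpha}\\&=\Big|\int_0^\alpha(1-e^{2it})\,dt\Big|\le\int_0^\alpha2\sin t\,dt=2(1-\cos\alpha).\end{aligned}$$

This proves (16).

By (4), $A(z)$ is convex with slope in $(-1,0)$. So (16) applies to $F(t)=A(1+a^2-2at)$, and it remains to show that the oscillation of $A$ on the circle is less than $\pi\sqrt q$. The oscillation is at most $4a$, which settles the case $q\ge2a^2$.

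From now on let $a\le1$. Then $0\le d\le4$, and it suffices to prove that

$$A(0)-A(4)<\pi\sqrt q. \tag{17}$$

**Step 2.** We show that

$$\eta^2\le q(4+r+\eta). \tag{18}$$

Equation (3) can be written as $B(z)(z+r+\eta)=z^2+rz+q-(B(z)-z)^2$. Dropping the square and using (5), we get

$$\langle\log(d+r+\eta)\rangle\le\langle\log(d^2+rd+q)\rangle. \tag{19}$$

Let $z\ne0$ be complex with $\operatorname{Re}z\ge0$. Since $d+z$ does not vanish on the circle, the equation

$$L+a^2/L=1+a^2+z$$

has exactly one root $L=L(z)$ with $|L|>a$. The factorization $d+z=L(1-a\zeta/L)(1-a\bar\zeta/L)$ shows that $\langle\log|d+z|\rangle=\log|L|$.

We have $\operatorname{Re}(a^2/L)=(a^2/|L|^2)\operatorname{Re}L$, and hence $\operatorname{Re}L\ge(1+a^2)/2$. Because $a\le1$, this implies $|L-a^2|\ge|L-1|$. Therefore

$$|z|=\frac{|L-1|\,|L-a^2|}{|L|}\ge\frac{|L-1|^2}{|L|}. \tag{20}$$

Factor $d^2+rd+q=(d+z_1)(d+z_2)$. The $z_j$ are either positive, or complex conjugates with nonnegative real part. Put $L_j=L(z_j)$ and $\Pi=L_1L_2>0$. By (19), $L(r+\eta)\le\Pi$. The map $L\mapsto L+a^2/L$ increases on $(a,\infty)$, so

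$$\eta\le\eta_1:=\Pi+\frac{a^2}\Pi-1-a^2-r=(L_1-1)(L_2-1)\Big(1+\frac{a^2}\Pi\Big).$$

The last equality uses $r=z_1+z_2$. By (20) and $q=z_1z_2$,

$$\eta_1^2\le q\Big(\Pi+2a^2+\frac{a^4}\Pi\Big)\le q(\eta_1+r+1+3a^2)\le q(4+r+\eta_1).$$

Since $t^2/(4+r+t)$ increases for $t>0$, (18) follows.

**Step 3.** Let $b=4+r+\eta$, so that $\eta\le b-4$ and $\eta^2/b\le q$. By (3), the number $\xi=4-B(4)$ is the smaller root of

$$G(t)=t^2-bt+4\eta-q.$$

At $\xi_0=3\eta/\sqrt{2b}$,

$$G(\xi_0)\le\eta\Big(\frac{7\eta}{2b}+4-3\sqrt{b/2}\Big)\le\eta\Big(\frac{15}2-\frac{14}b-3\sqrt{b/2}\Big).$$

The arithmetic–geometric mean inequality gives $14/b+3\sqrt{b/2}\ge3(63/4)^{1/3}>15/2$. Thus $G(\xi_0)<0$, and $\xi<\xi_0\le3\sqrt{q/2}$. Equation (3) also gives $B(0)\le\sqrt q$. By (4),

$$A(0)-A(4)=B(0)+\xi<\big(1+3/\sqrt2\big)\sqrt q<\pi\sqrt q.$$

This is (17). ∎

**Remark II.1.** Under Assumption II.1 with $a\ne0$, no policy whose action depends only on a fixed window $y_{[t-n,t]}$ is average optimal, even if it is nonlinear and randomized. Indeed, by (iii) there is $j>n$ with $k_j\ne0$. The error in (ii) then has covariance $\sigma^2k_j$ with $v_{t-j}$ for all $t\ge j$. The same test excludes every time-invariant linear filter other than $K$, and so every finite-dimensional one.

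### D. Unstable Dynamics

The condition $|a|\le1$ cannot be relaxed if the other parameters are to remain arbitrary. When the state is unstable and the observations are poor, it is better to act in rare bursts.

**Theorem 2.** *Let $|a|>1$. In the limit problem, every time-invariant linear policy $u_t=-\sum_{j\le t}k_j'y_{t-j}$ has average cost at least*

$$(\sqrt{|a|}-1)^2(|a|-1).$$

*In contrast, for fixed $a$ and $\varepsilon=q+r\to0$, periodic linear policies achieve average cost $O(1/\log(1/\varepsilon))$.*

*Proof.* Let $K'=\sum k_j'\zeta^j$ and $f'=\chi+\zeta K'$, as formal series. As in the proof of Theorem 1, $X=W/f'$, so the average cost is at least $q\|1/f'\|^2+\|K'\|^2$. If this is finite, then both $f'$ and $1/f'$ are analytic in the unit disc, and $f'$ has no zero there.

Let $\rho=|a|^{-1/2}$. The polynomial $\chi$ has a zero in $|\zeta|<\rho$. By Rouché's theorem and the Cauchy–Schwarz inequality, some point with $|\zeta|=\rho$ satisfies

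$$|a|\rho-1\le|\chi(\zeta)|\le|\zeta K'(\zeta)|\le\frac{\rho\,\|K'\|}{\sqrt{1-\rho^2}}.$$

This gives the lower bound.

Now let $u_t=-ay_t$ when $n$ divides $t$, and $u_t=0$ otherwise. After each active step, $x_{t+1}=w_{t+1}$. Hence $Ex_t^2\le a^{2n}/(a^2-1)$ for $t\ge1$, and the average cost is at most

$$\frac{(q+ra^2)a^{2n}}{a^2-1}+\frac{a^2}n.$$

Taking $n=\lceil\log(1/\varepsilon)/(4\log|a|)\rceil$ completes the proof. ∎

## III. Convergence of Value Functions

With finitely many agents, the state carries information about each private noise, and agents can use it to correlate their actions. We bound this effect directly in the $N$-agent system, so that Lemma 2 applies without a comparison of trajectories. Here $\gamma^*$ means that every agent applies (6) to its own observations. Set

$$\Gamma=\big\langle(\sigma^2A-1)|K|^2\big\rangle.$$

**Theorem 3.** *Under Assumption II.1, for all $N\ge2$, all $T\ge1$ and every $P_0$ with finite second moment,*

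$$\Big(1-\frac1N\Big)(Tg-C_0)\le J_T^{N,*}\le J_T^N(\gamma^*)\le(T+Ex_0^2)g+\frac{T\,\Gamma}N.$$

*In particular, the optimal $N$-agent average cost lies between $g-g/N$ and $g+\Gamma/N$.*

*Proof.* For the lower bound, we condition on $x_0$ and on the seeds, so that $x_0$ and the policies are deterministic. Write $x=x_{[0,T]}$, $v_s=(v_s^1,\dots,v_s^N)$ and $V=v_{[0,T-1]}$. Define

$$\mathcal F_s=\sigma(x_{[0,s]},v_{[0,s-1]}),\qquad p_s=\sigma^{-2}E\Big[\sum_iv_s^i\ \Big|\ x,v_{[0,s-1]}\Big].$$

This filtration has the properties required in Section II-B. Since $v_s$ is independent of $\mathcal F_s$, we have $E[p_s\mid\mathcal F_s]=0$.

The joint density of the states and all observations is proportional to

$$\prod_{t<T}\varphi\big(x_{t+1}-ax_t-m_t(y)\big)\prod_{t<T}\prod_i\varphi\big((y_t^i-x_t)/\sigma\big).$$

The actions depend only on $y$. Hence, for $1\le s<T$, the variable $x_s$ is Gaussian given all the other coordinates. The derivative of the negative log-density in $x_s$ is

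$$w_s-aw_{s+1}-\sigma^{-2}\sum_iv_s^i,$$

and it has conditional mean zero. Multiplying by $x_t$ for $t>s$ and taking expectations shows that $(p_s)$ is a score sequence.

The variable $Z_s=\sum_iv_s^i/(\sigma\sqrt N)$ is standard normal. A law with mean $m$ has relative entropy at least $m^2/2$ with respect to $\mathcal N(0,1)$. Applying this to the conditional law of $Z_s$, and writing $I$ for mutual information, we get

$$Ep_s^2\le\frac{2N}{\sigma^2}I(Z_s;x,v_{[0,s-1]})\le\frac{2N}{\sigma^2}I(v_s;x\mid v_{[0,s-1]}).$$

The chain rule and Lemma 4 below now give

$$\sum_sEp_s^2\le\frac{2N}{\sigma^2}I(V;x)\le\frac N{N-1}\,\sigma^{-2}\sum_{t<T}E\operatorname{Var}(\mu_t).$$

By Lemmas 2 and 3,

$$J_T^N(\gamma)+(q+ra^2)Ex_T^2\ge(1-1/N)\big((T-1)g-1\big).$$

Hence $J_T^N(\gamma)/(1-1/N)$ satisfies (15), and the same induction proves the lower bound.

For the upper bound, let $\bar V$ be the formal series of the averages $\frac1N\sum_iv_t^i$. Under $\gamma^*$ we have $M=-K(X+\bar V)$, so

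$$X=(W-\zeta K\bar V)/f,\qquad M=-K(W+\chi\bar V)/f.$$

The terms in $\bar V$ add at most $\frac{\sigma^2}N\langle A|K|^2\rangle$ at each stage. The variance term costs at most $(1-1/N)\|K\|^2$ at each stage. The terms in $W$ are as in Theorem 1, and adding these contributions gives the result. ∎

**Lemma 4.** *For deterministic $x_0$ and any deterministic admissible team policy,*

$$2(N-1)\,I(V;x)\le\sum_{t<T}E\operatorname{Var}(\mu_t).$$

*Proof.* We use the following result of [14], applied conditionally. If $U\in L^2$ and $w\sim\mathcal N(0,1)$ is independent of $(U,S)$, then

$$I(U;U+w\mid S)=\frac12\int_0^1E\operatorname{Var}\big(U\mid S,\sqrt\kappa\,U+w\big)\,d\kappa. \tag{21}$$

Let $V^i=v^i_{[0,T-1]}$. The action $u_t^i$ is a function of $(x_{[0,t]},V^i)$, and $w_{t+1}$ is independent of $(x_{[0,t]},V)$. For given $t$ and $\kappa$, put

$$\mathcal H=\sigma\big(x_{[0,t]},\sqrt\kappa\,m_t+w_{t+1}\big),\quad\tilde m=m_t-E[m_t\mid\mathcal H],\quad\tilde u^i=u_t^i-E[u_t^i\mid\mathcal H].$$

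By the chain rule and (21) with $S=x_{[0,t]}$,

$$I(V;x)=\frac12\sum_{t<T}\int_0^1E\tilde m^2\,d\kappa<\infty.$$

The same computation with $S=(x_{[0,t]},V^i)$ evaluates $I(V;x\mid V^i)$. Subtracting the two gives

$$I(V^i;x)=\frac12\sum_{t<T}\int_0^1E\big(E[\tilde m\mid\mathcal H,V^i]\big)^2\,d\kappa.$$

Since $\tilde u^i$ is measurable with respect to $(\mathcal H,V^i)$, expanding a square gives

$$E\big(E[\tilde m\mid\mathcal H,V^i]\big)^2\ge\frac2NE[\tilde m\tilde u^i]-\frac1{N^2}E(\tilde u^i)^2. \tag{22}$$

Moreover, $\tilde m=\frac1N\sum_i\tilde u^i$, and conditional centering does not increase second moments. Thus

$$\frac1N\sum_iE(\tilde u^i)^2=E\tilde m^2+\frac1N\sum_iE(\tilde u^i-\tilde m)^2\le E\tilde m^2+E\operatorname{Var}(\mu_t).$$

The $V^i$ are independent, so $I(V;x)\ge\sum_iI(V^i;x)$. Summing (22) over $i$ and $t$ and integrating in $\kappa$, we obtain

$$I(V;x)\ge\Big(2-\frac1N\Big)I(V;x)-\frac1{2N}\sum_{t<T}E\operatorname{Var}(\mu_t).$$

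Rearranging proves the lemma. ∎

**Remark III.1.** The order $1/N$ for the convergence of the optimal average costs cannot be improved in general. If $a\ne0$ and $\sigma^2\max A<1$, then $\Gamma<0$. Under Assumption II.1, the optimal $N$-agent average cost is then below $g$ by an amount between $|\Gamma|/N$ and $g/N$.

**Corollary III.1 (Near Optimality of Symmetric Policies).** *Under Assumption II.1, for all $N\ge2$ and $T\ge1$,*

$$J_T^N(\gamma^*)-J_T^{N,*}\le\frac{T(g+\Gamma)}N+C_0+gEx_0^2.$$

*The gap remains $O(1+T/N)$ if the filter is truncated to the last $O(\log N)$ observations. The constants depend only on $a,q,r,\sigma$ and $Ex_0^2$.*

*Proof.* The inequality follows from Theorem 3. Since $K$ is analytic beyond the closed unit disc, its truncations $K_n$ converge to it uniformly on that disc at a geometric rate. For large $n$, the function $f_n=\chi+\zeta K_n$ is therefore bounded away from zero there. The upper bound of Theorem 3 then applies with $K_n$, $f_n$ and $(q+rd)/|f_n|^2$ in place of $K$, $f$ and $A$. This changes $g$ and $\Gamma$ by amounts that are geometrically small in $n$, so it suffices to take $n$ equal to a large multiple of $\log N$. ∎

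## IV. Conclusion

For $|a|\le1$, and also for $q\ge2a^2$, the average-cost problem for the scalar LQG mean-field team with a common hidden state reduces to the single equation (5) and a spectral factorization. The resulting linear filter is optimal among all policies in the limit. With $N$ agents, nonlinear signaling and asymmetric roles can improve on it by at most $O(1/N)$ per stage in the long run.

We have not determined the optimal cost when $|a|>1$ and $q<2a^2$. Theorem 2 shows that time-invariant linear policies fail in part of this region, and it remains open whether nonlinear policies can beat all time-varying linear ones there. Exact optimality for a fixed finite $N$, and the case of a vector state, also remain open.

## References

[1] E. Bayraktar and A. D. Kara, Mean-field control with a common hidden state under decentralized observations, arXiv:2606.19639, 2026.

[2] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6, 1968.

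[3] Y.-C. Ho and K.-C. Chu, Team decision theory and information structures in optimal control problems, Part I, *IEEE Trans. Automat. Control* 17, 1972.

[4] R. Bansal and T. Başar, Stochastic teams with nonclassical information revisited: When is an affine law optimal?, *IEEE Trans. Automat. Control* 32, 1987.

[5] Y. Lu and T. Li, Linear optimality in the Witsenhausen's counterexample, arXiv:2610.25853, 2026.

[6] Q. Zhu and T. Başar, A multistage extension of Witsenhausen's counterexample with linear signaling, arXiv:2611.11181, 2026.

[7] P. Whittle and J. Rudge, The optimal linear solution of a symmetric team control problem, *J. Appl. Probab.* 11, 1974.

[8] S. Y. Park and A. Sahai, An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem, Parts I and II, arXiv:1308.5044 and arXiv:1308.5042, 2013.

[9] S. Sanjari and S. Yüksel, Optimal policies for convex symmetric stochastic dynamic teams and their mean-field limit, arXiv:1903.11476, 2019.

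[10] J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: Optimal and approximately optimal decentralized solutions, arXiv:1609.00056, 2016.

[11] E. Bayraktar and J. Jian, Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise, arXiv:2601.07815, 2026.

[12] A. P. Hekstra and F. M. J. Willems, Dependence balance bounds for single-output two-way channels, *IEEE Trans. Inform. Theory* 35, 1989.

[13] E. Sula, M. Gastpar and G. Kramer, Sum-rate capacity for symmetric Gaussian multiple access channels with feedback, arXiv:1811.09525, 2018.

[14] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51, 2005.
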